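\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Nq}{\mathcal N_{\rm quad}}

\title{\LARGE \bf
The Price of Robustness to Relative Disturbances for Accelerated Dynamics in Bilinear Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether acceleration in bilinear zero-sum games can be made robust, by restarting or by any other device. We consider unconstrained games with $\mu$-strongly convex, $L$-smooth costs and a coupling of norm at most $M\in[\mu,L]$, and put $\kappa=L/\mu\ge2$. Without disturbances, $\mathcal O(\sqrt\kappa+M/\mu)$ measurements of the pseudo-gradient per digit of accuracy suffice. We prove that if each measurement may be wrong by a fraction $\alpha$ of its norm, every deterministic algorithm needs $\Omega(\sqrt{\alpha LM}/\mu)$ measurements per digit in high dimension. At $M=\sqrt{L\mu}$, an arbitrarily small fixed $\alpha$ thus raises the exponent of $\kappa$ from $1/2$ to at least $3/4$. For quadratic costs, we determine the complexity at every level $\alpha<1$ up to logarithmic factors, and show that the jump disappears if each player's error is relative to its own gradient. For nonquadratic costs, we attain $\sqrt{LM}/\mu$ up to a factor $\kappa^{o(1)}$ when $\alpha\le\exp(-C\sqrt{\log\kappa})$.
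\end{abstract}

\section{INTRODUCTION}

Zero-sum games between two subnetworks describe teams of agents that compete through a common payoff \cite{gharesifard}. When the teams interact through a bilinear term, Nash equilibrium (NE) seeking can be accelerated. Suppose that the two costs are $\mu$-strongly convex and $L$-smooth, that the coupling matrix has norm at most $M$, and write $\kappa=L/\mu$. The optimal number of exact gradient evaluations per digit of accuracy is then of order
\begin{equation}\label{sum}
\sqrt\kappa+M/\mu;
\end{equation}
see \cite{zhang,kovalev,thekumparampil}. The price of the curvature and the price of the coupling are added rather than multiplied. Accelerated primal-dual dynamics typically combine momentum with a response to an extrapolated action of the opponent \cite{li2024}.

Momentum is known to be sensitive to errors \cite{devolder,poveda}. Li, Pavel and Malikopoulos \cite{li2025} gave an example in which a tiny disturbance destroys the convergence of accelerated dynamics for a two-subnetwork bilinear game, and proposed coordinated restarting as a remedy. Their notion of robustness is qualitative, in that the tolerated disturbance may depend on the game. This leaves open whether any algorithm can keep the accelerated rate together with a robustness margin that does not vanish as the game becomes ill-conditioned.

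The standard scale-free margin is the relative error $\alpha$ allowed in the gradient \cite{polyak,gannot}. Vasin et al.\ \cite{vasin2025} showed that an accelerated method for minimization and the extragradient method for games keep their rates when $\alpha$ is at most of order $\kappa^{-1/2}$. In their study of gradient descent-ascent, they noted that separating the condition numbers might require a smaller $\alpha$. For minimization, Vasin and Gasnikov \cite{vasin2026} used potential theory to show that a fixed $\alpha>0$ degrades the accelerated rate.

This paper shows that the additive law \eqref{sum} cannot be made robust. We treat unconstrained games with $\mu\le M\le L$ and $\kappa\ge2$, deterministic algorithms, and the worst case over all dimensions. There are three contributions.

a) Every algorithm needs $\Omega(\sqrt{\alpha LM}/\mu)$ measurements per digit (Theorem~\ref{thm:fragile}). For additive disturbances, it follows that an exponential input-to-state stability estimate on the pseudo-gradient, with gain $\Gamma\ge1$ and time constant $T$, requires $\Gamma T^2\ge LM/(9\mu^2)$ (Corollary~\ref{cor:iss}).

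b) For quadratic costs and $\alpha$ bounded away from $1$, the optimal number of measurements per digit is, up to powers of $\log\kappa$,
\begin{equation}\label{law}
\mathcal T=\kappa^{q}+\Big(\frac M\mu\Big)^{p}\Big(1+\frac{\alpha L}{M}\Big)^{q},
\end{equation}
where
\begin{equation}\label{pq}
\theta=\arcsin\alpha,\quad p=\frac{\pi}{\pi-2\theta},\quad q=\frac{\pi}{2\pi-2\theta}
\end{equation}
(Theorem~\ref{thm:law}). At $\alpha=0$ this is the sum \eqref{sum}. For every fixed $\alpha>0$ it is of the order of the product $(M/\mu)^p(L/M)^q$. The bound is attained by a linear time-invariant recursion.

c) For quadratic costs, the bound remains a sum if each player's error is relative to its own gradient (Theorem~\ref{thm:private}). For nonquadratic costs and $\alpha\le\exp(-C\sqrt{\log\kappa})$, nested restarts need $\kappa^{o(1)}\sqrt{LM}/\mu$ measurements per digit, which is optimal up to $\kappa^{o(1)}$ at the top of this range (Theorem~\ref{thm:convex}).

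The quantity $\sqrt{LM}/\mu$ is, up to logarithms, the rate that Wang and Li \cite{wang} obtained for general smooth couplings with exact gradients. Our results say that the improvement from this rate to \eqref{sum}, which bilinearity makes possible, does not survive a fixed relative disturbance.

\section{MATHEMATICAL PRELIMINARIES}

\emph{Notation:}
The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and the conjugate transpose by $(\cdot)^{\mathsf H}$. Arguments of complex numbers lie in $(-\pi,\pi]$, with $\arg0=0$, and powers are principal.

\emph{Convex Analysis:}
For a continuous monotone map $F$ on a Euclidean space and $\sigma>0$, the resolvent $J_\sigma=(I+F/\sigma)^{-1}$ is defined everywhere, and both $J_\sigma$ and $I-J_\sigma$ are nonexpansive. If $F$ is $\mu$-strongly monotone, then $J_\mu$ is $1/2$-Lipschitz \cite{rockafellar}.

\emph{Causal Filters:}
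We identify a sequence $(a_k)_{k\ge0}$ with the formal series $a=\sum_ka_kw^k$. Given $\rho>1$, put $\|a\|_n^2=\sum_{k\le n}\rho^{2k}\|a_k\|^2$. If a matrix function $\Phi$ is analytic near the disc $|w|\le\rho$, then causality and Parseval's identity give
\begin{equation}\label{parseval}
\|\Phi a\|_n\le\max_{|w|=\rho}\|\Phi(w)\|\,\|a\|_n .
\end{equation}

\emph{Growth of Polynomials:}
For a compact set $K\subset\mathbb C$, let $\mathcal P(K)$ be the set of functions $\varphi=d^{-1}\log\|\Psi\|$, where $d\ge1$ and $\Psi:\mathbb C\to\mathbb C^2$ is a nonzero polynomial of degree at most $d$ with $\|\Psi\|\le1$ on $K$. These functions are subharmonic. If $[-R,R]\subset K$, Bernstein's lemma \cite{ransford}, applied to $v^{\mathsf H}\Psi$ for unit vectors $v$, gives
\begin{equation}\label{bernstein}
\varphi(t)\le\operatorname{arcsinh}(|t|/R)\le|t|/R,\qquad t\in\mathbb C .
\end{equation}
We also need a Phragm\'en--Lindel\"of estimate.

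\begin{lemma}\label{lem:sector}
Let $\varphi$ be subharmonic on $\mathbb C$, and let $s_0,m\ge0$, $\ell>0$ and $\psi\in[0,\pi)$. Suppose that $\varphi(t)\le m$ whenever $|t^2-s_0|\le\ell$, and that $\varphi(t)\le0$ if in addition $|\arg(t^2-s_0)|\le\psi$. Then, for $|t^2-s_0|\le\ell$,
$$\varphi(t)\le3m\big(|t^2-s_0|/\ell\big)^{\pi/(2\pi-2\psi)}.$$
\end{lemma}

\emph{Proof:}
It suffices to consider the bounded open set where $|t^2-s_0|<\ell$ and $|\arg(t^2-s_0)|>\psi$. There, $\zeta=((s_0-t^2)/\ell)^{\pi/(2\pi-2\psi)}$ is holomorphic, with $|\zeta|<1$ and $\re\zeta>0$. We have
$$\re(2\zeta-\zeta^2)=|\zeta|^2+2\re\zeta\,(1-\re\zeta)\ge|\zeta|^2 .$$
Hence the harmonic function $m\re(2\zeta-\zeta^2)$ dominates $\varphi$ at the boundary, and therefore inside. It is at most $3m|\zeta|$.
$\hfill\square$

\section{PROBLEM STATEMENT}

Consider the game $\min_x\max_yU(x,y)$ on Euclidean spaces, with
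$$U(x,y)=f(x)+x^\top By-g(y).$$
This is the unconstrained game of \cite{li2025} when each subnetwork acts as one player. We count measurements and treat communication as free, so our lower bounds already hold with one agent per subnetwork. With $z=(x,y)$, the pseudo-gradient is
$$F(z)=(F_x,F_y)=\big(\nabla f(x)+By,\ \nabla g(y)-B^\top x\big).$$
We write $Sz=(By,-B^\top x)$, so that $S$ is skew-symmetric.

\begin{assumption}\label{ass:game}
The costs $f$ and $g$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and $\|B\|\le M$, where $0<\mu\le M\le L$ and $\kappa=L/\mu\ge2$.
\end{assumption}

Thus $F$ is $\mu$-strongly monotone and $2L$-Lipschitz, and its unique zero $z^\star$ is the NE.

\begin{assumption}\label{ass:dist}
A query at $z$ returns $\tilde F(z)=F(z)+e$, where $\|e\|\le\alpha\|F(z)\|$ and $\alpha\in[0,1)$. The disturbance $e$ is otherwise arbitrary and may change from query to query.
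\end{assumption}

This is the model of \cite{vasin2025}. An \emph{algorithm} is any deterministic rule that chooses queries $z_0,\dots,z_{n-1}$ and an output $z_n$ from the preceding answers. It may know $\mu,L,M,\alpha$, the dimensions and the target accuracy. Let $\mathcal N(\alpha,\delta)$ be the least $n\ge1$ such that, in all dimensions, some algorithm guarantees $\|F(z_n)\|\le\delta\|F(0)\|$ under Assumptions \ref{ass:game} and \ref{ass:dist}. Define $\Nq(\alpha,\delta)$ in the same way for quadratic $f$ and $g$. Clearly $\Nq\le\mathcal N$.

\begin{remark}
No linearity, continuity or span condition is imposed. Timers, adaptive restarts, mirror maps and unbounded memory are all allowed.
\end{remark}

Our lower bounds come from a disturbance that makes one game look like another. Fix $c\ge0$ and $\beta\in\{0,1\}$, not both zero, and consider the true and the observed blocks
$$A=\begin{bmatrix}h&b\\-b&h\end{bmatrix},\qquad
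\tilde A(t)=\begin{bmatrix}\mu+ct^2&\beta t\\-\beta t&\mu+ct^2\end{bmatrix}.$$
Call $t\in\mathbb C$ \emph{admissible} if there are $h\in[\mu,L]$ and $b\in[-M,M]$ such that
\begin{equation}\label{adm}
|\mu+ct^2-h|+|\beta t-b|\le\alpha\sqrt{h^2+b^2}.
\end{equation}
Since $A/\sqrt{h^2+b^2}$ is unitary, \eqref{adm} implies
\begin{equation}\label{block}
\|(\tilde A(t)-A)v\|\le\alpha\|Av\|,\qquad v\in\mathbb C^2 .
\end{equation}
Let $t_0>0$ be the root of $\mu-ct_0^2=\beta t_0$. Note that $t_0\le\mu$ if $\beta=1$. The next lemma adapts the resisting oracle technique of \cite{nemirovski}.

\begin{lemma}\label{lem:hard}
Let $K$ be an infinite compact set of admissible points, and let $\mathfrak g=\sup_{\varphi\in\mathcal P(K)}\varphi(\mathrm it_0)$. For each $n\ge1$ there is a dimension in which, for every algorithm, some quadratic game and some disturbance satisfying Assumptions \ref{ass:game} and \ref{ass:dist} give
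$$\|F(z_n)\|\ge\tfrac{1-\alpha}{4}\,\mathrm e^{-3n\mathfrak g}\,\|F(0)\|.$$
Hence $\Nq(\alpha,\delta)\ge\log(1/\delta)/(6\mathfrak g)$ for $\delta\le(1-\alpha)^2/16$.
\end{lemma}

\emph{Proof:}
We first choose the spectrum. For a polynomial $Z:\mathbb C\to\mathbb C^2$ of degree less than $2n$, put
$$\Psi_Z(t)=(1,0)^\top+\tilde A(t)Z(t).$$
Its degree is at most $3n$. The row vector $(1,-\mathrm i)$ annihilates $\tilde A(\mathrm it_0)$, so $\|\Psi_Z(\mathrm it_0)\|^2\ge1/2$. Therefore $\max_K\|\Psi_Z\|^2\ge\frac12\mathrm e^{-6n\mathfrak g}$.

Polynomials of degree at most $3n$ form a finite-dimensional space. By compactness of its unit sphere, there are $t_1,\dots,t_m\in K$ with $\max_K\|\Psi\|^2\le2\max_j\|\Psi(t_j)\|^2$ for all such polynomials. The function $\sum_j\pi_j\|\Psi_Z(t_j)\|^2$ is convex in $Z$ and linear in the probability vector $(\pi_j)$. By the minimax theorem, there is one probability vector such that
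\begin{equation}\label{measure}
\sum\nolimits_j\pi_j\|\Psi_Z(t_j)\|^2\ge\tfrac14\mathrm e^{-6n\mathfrak g}\quad\text{for all }Z .
\end{equation}

Next we build a model game. Regard $E=\mathbb C^m$ as a real Euclidean space, and let $a=(\sqrt{\pi_j})_j\in E$. Let $\tilde{\mathbf A}$ act on the $j$th pair of coordinates of $E\times E$ by $\tilde A(t_j)$, and let $\mathbf A$ act by a corresponding true block. By \eqref{block}, $\tilde{\mathbf A}$ is invertible. Put $v^\star=-\tilde{\mathbf A}^{-1}(a,0)$ and
$$G(v)=\mathbf A(v-v^\star),\qquad\tilde G(v)=\tilde{\mathbf A}(v-v^\star).$$
Then $G$ is the pseudo-gradient of a quadratic game satisfying Assumption~\ref{ass:game}, and $\|\tilde G-G\|\le\alpha\|G\|$ everywhere. For $k\le n$, let $E_k$ consist of the vectors $(a_jX(t_j))_j$, where $X$ is a complex polynomial of degree less than $2k$. Thus $E_0=\{0\}$. Put $E_{n+1}=E$. Then $\tilde G$ maps $E_k\times E_k$ into $E_{k+1}\times E_{k+1}$.

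Finally we hide the model. Given real linear isometries $V_1,V_2:E\to\mathbb R^{2m+n+1}$, let $V=\operatorname{diag}(V_1,V_2)$ and
$$F(z)=VG(V^\top z)+\mu(I-VV^\top)z .$$
Define $\tilde F$ by the same formula with $\tilde G$. Both assumptions hold for this pair.

We construct $V$ while the algorithm runs. Once $z_k=(x_k,y_k)$ is chosen, $0\le k\le n$, we define $V_1$ on $E_{k+1}\ominus E_k$ with image orthogonal to $V_1E_k$ and to $x_0,\dots,x_k$. We do the same for $V_2$ with $y_0,\dots,y_k$. The dimension leaves room for these choices. They ensure that $V^\top z_k\in E_k\times E_k$. Hence $\tilde F(z_k)$ depends only on the part of $V$ already defined, and the construction is consistent.

Since $V^\top z_n\in E_n\times E_n$, \eqref{measure} gives $\|\tilde G(V^\top z_n)\|\ge\frac12\mathrm e^{-3n\mathfrak g}$. Thus $\|F(z_n)\|\ge\|G(V^\top z_n)\|\ge\frac14\mathrm e^{-3n\mathfrak g}$. Also $\|F(0)\|=\|G(0)\|\le1/(1-\alpha)$, because $\|\tilde G(0)\|=1$. The bound on $\Nq$ follows from $(1-\alpha)/4\ge\sqrt\delta$.
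$\hfill\square$

We can now show that the rate \eqref{sum} is fragile.

\begin{theorem}\label{thm:fragile}
Let $R=\max\{M,2\sqrt{\alpha M(L-\mu)}\}$. For each $n\ge1$ there is a dimension in which, for every algorithm, some quadratic game and some disturbance satisfying Assumptions \ref{ass:game} and \ref{ass:dist} give
$$\|F(z_n)\|\ge\tfrac{1-\alpha}4\,\mathrm e^{-3n\mu/R}\,\|F(0)\| .$$
Moreover, for $\delta\le(1-\alpha)^2/16$,
$$\Nq(\alpha,\delta)\ge\frac{\max\{M,\sqrt{2\alpha LM}\}}{6\mu}\log\frac1\delta .$$
\end{theorem}

\emph{Proof:}
Take $\beta=1$. If $R=M$, take $c=0$. Then every $t\in[-R,R]$ is admissible, with $h=\mu$ and $b=t$.

If $R>M$, take $c=1/(4\alpha M)$. For $t\in[-R,R]$, let $h=\mu+ct^2\le L$, and let $b$ be the point of $[-M,M]$ nearest to $t$. Then
$$|t-b|=\max\{|t|-M,0\}\le\frac{t^2}{4M}\le\alpha h ,$$
so $t$ is admissible.

In both cases, \eqref{bernstein} gives $\mathfrak g\le\mu/R$ for $K=[-R,R]$. Apply Lemma~\ref{lem:hard} and use $L-\mu\ge L/2$.
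$\hfill\square$

\begin{example}
Let $\mu=1$, $L=\kappa$ and $M=\sqrt\kappa$. Without disturbances, about $\kappa^{1/2}$ measurements per digit suffice. With disturbances, at least $\sqrt{\alpha}\,\kappa^{3/4}/5$ are needed. The observed field in the proof is itself the exact pseudo-gradient of a strongly convex-concave bilinear game, but one whose coupling may be as large as $R$ rather than $M$. The excess coupling is placed in directions of high curvature, where it is only a fraction $\alpha$ of the signal.
\end{example}

The theorem also limits the rejection of additive disturbances.

\begin{corollary}\label{cor:iss}
Let an algorithm receive $F(z_k)+e_k$ at its queries $z_k$. Suppose that there are constants $C_0,T>0$ and $\Gamma\ge1$ such that
$$\|F(z_n)\|\le C_0\mathrm e^{-n/T}\|F(0)\|+\Gamma\max_{k<n}\mathrm e^{-(n-k)/T}\|e_k\|$$
for all $n\ge0$, all sequences $(e_k)$, and all quadratic games of any dimension satisfying Assumption~\ref{ass:game}. Then
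$$\Gamma T^2\ge LM/(9\mu^2).$$
\end{corollary}

\emph{Proof:}
Let Assumption~\ref{ass:dist} hold with $\alpha=1/(2\Gamma)$, and put $Y=\max_{k\le n}\mathrm e^{k/T}\|F(z_k)\|$. Then $Y\le C_0\|F(0)\|+Y/2$, so $\|F(z_n)\|\le2C_0\mathrm e^{-n/T}\|F(0)\|$. Letting $n\to\infty$ in Theorem~\ref{thm:fragile} gives $T\ge R/(3\mu)$, and $R^2\ge2\alpha LM=LM/\Gamma$.
$\hfill\square$

\begin{remark}
If $T$ has the order \eqref{sum}, then $\Gamma$ is at least of order $\min\{M/\mu,L/M\}$, whatever restarting rule is used. This does not conflict with robustness for each fixed game, which is the notion studied in \cite{li2025}.
\end{remark}

\section{ROBUST ALGORITHMS AND OPTIMAL COMPLEXITY}

This section determines how much acceleration can be kept. Fix $\bar\alpha<1$, let $\alpha\in[0,\bar\alpha]$, and recall \eqref{pq}. We write $X\lesssim Y$ if $X\le C(1+\log\kappa)^CY$ with $C$ depending only on $\bar\alpha$. Put
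$$\epsilon=\epsilon_0/(1+\log\kappa),$$
where $\epsilon_0>0$ is sufficiently small in terms of $\bar\alpha$. Fixed powers of $1/\epsilon$ are then $\lesssim1$, and changing an exponent of $\kappa$ by $\mathcal O(\epsilon)$ costs only a constant factor.

\subsection{Dynamics with a Limited Lead}

Let $f$ and $g$ be quadratic. Then $F(z)=F(0)+(H+S)z$, where $H$ is symmetric and block diagonal with $\mu I\preceq H\preceq LI$. We combine two classical tools of loop shaping. A fractional slope, as in Bode's ideal loop \cite{bode}, provides a phase margin. A lead filter extrapolates the opponent's action, and we cap its gain at a value $P$.

Let $\gamma=1-2(\theta+6\epsilon)/\pi$ and $1\le P\le(M/\mu)^{1/\gamma}$. Define
\begin{align*}
\nu&=\epsilon^{-6}MP^{-\gamma},\\
\tau&=\epsilon^{-3}\max\{P,(L/\nu)^{1/(1+\gamma)}\},\\
T&=\tau\big(\epsilon^{-3}\nu/\mu\big)^{1/\gamma},\qquad\rho=(1-1/T)^{-1/2}.
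\end{align*}
Then $\nu\ge\mu$, $T\ge\tau\ge\epsilon^{-3}P$ and $1+1/(2T)\le\rho\le2$. Substitution gives
\begin{equation}\label{Tbound}
T\lesssim\Big(\frac M\mu\Big)^{1/\gamma}\max\Big\{1,\frac{L}{MP}\Big\}^{1/(1+\gamma)},
\end{equation}
where $1/\gamma=p+\mathcal O(\epsilon)$ and $1/(1+\gamma)=q+\mathcal O(\epsilon)$. With $s=1-(1-1/T)w$, define the scalar filters
\begin{gather*}
D(s)=\nu(\tau s)^\gamma(1+\tau s),\\
\Lambda(s)=\frac{1+\tau s}{1+\tau s/P},\qquad\lambda(w)=\frac{\Lambda(s)}{\Lambda(1/T)} .
\end{gather*}
The algorithm is the identity of power series
\begin{equation}\label{alg}
\big(D(s)-D(1/T)\big)\,z=-w\,\tilde u .
\end{equation}
The coefficients are real, and $D(1)-D(1/T)>0$. Thus \eqref{alg} sets $z_0=0$ and gives $z_{k+1}$ explicitly from $z_0,\dots,z_k$ and $\tilde u_k$. In this subsection $k$ counts iterations, and each iteration uses at most three queries. The signal $\tilde u$ is measured in one of three ways.

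\begin{enumerate}[(I)]
\item Take $P=1$, so that $\lambda=1$, and set $\tilde u_k=\tilde F(z_k)$.
\item Set $\tilde u_k=\big(\tilde F_x(x_k,(\lambda y)_k),\ \tilde F_y((\lambda x)_k,y_k)\big)$.
\item Let $d=(d^x,d^y)=(1-1/\lambda)z$. Estimate $Sd_k$ by
\begin{equation*}
\begin{aligned}
\chi_k=\tilde F(z_k)-\big(&\tilde F_x(x_k,y_k-d_k^y),\\
&\tilde F_y(x_k-d_k^x,y_k)\big),
\end{aligned}
\end{equation*}
and set $\tilde u_k=\tilde F(z_k)+(\lambda\chi)_k$.
\end{enumerate}

Rule (II) is a discrete counterpart of the derivative feedback in \cite{li2024,li2025}. Rule (III) computes the same nominal signal without playing the extrapolated actions. In each case, the closed loop is governed by
$$A_\lambda=H+\lambda S,\qquad Q=\frac{D(s)-D(1/T)}{w}\,I+A_\lambda .$$

\begin{lemma}\label{lem:freq}
The function $Q^{-1}$ is analytic near the disc $|w|\le\rho$. On this disc, $1/2\le|\lambda|\le P$ and
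\begin{equation}\label{gains}
\|A_\lambda Q^{-1}\|\le\frac1{\alpha+\epsilon^2},\qquad M|\lambda(\lambda-1)|\,\|Q^{-1}\|\le P .
\end{equation}
\end{lemma}

\emph{Proof:}
On the disc, $\re s\ge1/(2T)$. Hence $1\le|\Lambda(s)|\le P$ and $|\arg\lambda|\le|\arg(1+\tau s)|<\pi/2$. Also $1\le\Lambda(1/T)\le2$ and $D(1/T)\le2\epsilon^3\mu$. The bounds on $|\lambda|$ follow.

Fix $w\ne0$ and a complex unit vector $v$. Put $\Delta=D(s)/w$, $a=|\Delta|\ge|D(s)|/2$ and $b=\|A_\lambda v\|$. We claim that
\begin{equation}\label{angle}
\|(\Delta I+A_\lambda)v\|\ge\sin(\theta+3\epsilon)\max\{a,b\}.
\end{equation}
This is clear if $b\le\epsilon a$, so assume $b>\epsilon a$. From
\begin{equation}\label{Dlam}
|D(s)|\ge\nu(\tau|s|)^\gamma|\lambda|
\end{equation}
we obtain
\begin{equation}\label{weak}
|\lambda|M\le\epsilon^5|D(s)|\le\epsilon^4a\quad\text{if }\tau|s|\ge\epsilon P .
\end{equation}
If $|s|\ge\epsilon$, then \eqref{weak} applies and $|D(s)|\ge\nu(\tau\epsilon)^{1+\gamma}\ge\epsilon^{-2}L$. This would give $b\le L+|\lambda|M\le\epsilon a$. Therefore $|s|<\epsilon$, and so $|\arg w|\le2\epsilon$.

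Suppose first that $\tau|s|\le\epsilon P$. Then
$$|\arg(\Delta/\lambda)|\le\gamma\pi/2+3\epsilon=\pi/2-\theta-3\epsilon .$$
Moreover, $v^{\mathsf H}A_\lambda v/\lambda$ has nonnegative real part, since $v^{\mathsf H}Sv$ is imaginary. Consequently,
\begin{equation}\label{cross}
\re\big(\bar\Delta\,v^{\mathsf H}A_\lambda v\big)\ge-ab\cos(\theta+3\epsilon).
\end{equation}
Suppose next that $\tau|s|>\epsilon P$. By \eqref{weak}, $|\lambda|M\le\epsilon^3b$, so $0\le v^{\mathsf H}Hv\le(1+\epsilon^3)b$. Also
$$|\arg\Delta|\le(1+\gamma)\pi/2+2\epsilon=\pi-\theta-4\epsilon .$$
The left side of \eqref{cross} is thus at least $-ab(\cos(\theta+4\epsilon)+2\epsilon^3)$, and \eqref{cross} holds again. In both cases, the square of the left side of \eqref{angle} is at least $a^2+b^2-2ab\cos(\theta+3\epsilon)$. This proves \eqref{angle}.

We now account for the term $D(1/T)/w$. If $\tau|s|\ge1$, then $|D(s)|\ge\mu$, so its modulus is at most $2\epsilon^3a$. If $\tau|s|<1$, then $|w|\ge1/2$ and $|\arg\lambda|\le\pi/4$. In that case $b\ge\cos(\arg\lambda)\,v^{\mathsf H}Hv\ge\mu/2$, so the modulus is at most $8\epsilon^3b$. Since $\sin(\theta+3\epsilon)-8\epsilon^3\ge\alpha+\epsilon^2$, we conclude that
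\begin{equation}\label{Qlow}
\|Qv\|\ge(\alpha+\epsilon^2)\max\{a,b\}.
\end{equation}
The analytic matrix $wQ$ is therefore invertible for $w\ne0$, and it is a positive multiple of $I$ at $w=0$. Hence $Q^{-1}=w(wQ)^{-1}$ is analytic, and \eqref{Qlow} gives the first bound in \eqref{gains}.

For the second bound, note that $|\lambda-1|\le\tau|s-1/T|\le3\tau|s|$ and $|\lambda-1|\le2P$. Thus $|\lambda-1|\le3(\tau|s|)^\gamma P^{1-\gamma}$. By \eqref{Qlow}, $\|Q^{-1}\|\le2\epsilon^{-2}/|D(s)|$. With \eqref{Dlam}, the quantity to be bounded is at most $6\epsilon^{-2}MP^{1-\gamma}/\nu=6\epsilon^4P\le P$.
$\hfill\square$

Call the disturbance \emph{private} if, at each query, its two parts satisfy
$$\|e_x\|\le\alpha\|F_x(z)\|,\qquad\|e_y\|\le\alpha\|F_y(z)\| .$$
This is stronger than Assumption~\ref{ass:dist}. A small-gain argument now gives convergence.

\begin{lemma}\label{lem:conv}
Let the costs be quadratic, and let Assumptions \ref{ass:game} and \ref{ass:dist} hold. Run \eqref{alg} with rule (I), or with rule (II) under private disturbances, or with rule (III) and $\alpha P\le\epsilon^3$. Then, for all $n$,
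$$\|F(z_n)\|\le T^3\mathrm e^{-n/(2T)}\|F(0)\| .$$
\end{lemma}

\emph{Proof:}
Put $u=F(0)/(1-w)+A_\lambda z$ and $o=M(\lambda-1)z$. In all three cases $\tilde u=u+\xi$, where $\xi$ collects the disturbances. By \eqref{alg},
$$z=-Q^{-1}\big(F(0)/(1-w)+\xi\big).$$
Both $I-A_\lambda Q^{-1}$ and $\lambda-1$ vanish at $w=1$. Thus the filters acting on $F(0)$ in $u$ and $o$ are analytic near the disc. On its boundary, $|1-w|\ge1/(2T)$. With $\Xi=T^2\|F(0)\|$, \eqref{parseval} and Lemma~\ref{lem:freq} yield
\begin{equation}\label{io}
\|u\|_n\le\Xi+\frac{\|\xi\|_n}{\alpha+\epsilon^2},\qquad\|o\|_n\le\Xi+P\|\xi/\lambda\|_n .
\end{equation}
The sequence $F(z)=(F(z_k))_k$ equals $u-So/M$, so $\|F(z)\|_n\le Y:=\|u\|_n+\|o\|_n$.

For (I) and (II), $\|\xi_k\|\le\alpha\|u_k\|$. Hence \eqref{io} gives $\|u\|_n\le\epsilon^{-2}\Xi$, and then $Y\le4P\epsilon^{-2}\Xi$.

For (III), $\xi=e+\lambda e'$, where $\|e_k\|\le\alpha\|F(z_k)\|$ and $e'_k=\chi_k-Sd_k$. Write $A_1=H+S$. The block structure gives
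$$\|A_1(d_k^x,0)\|^2+\|A_1(0,d_k^y)\|^2=\|Hd_k\|^2+\|Sd_k\|^2 .$$
Adding the errors of the three queries and using $\|Hd_k\|\le\|A_1d_k\|+M\|d_k\|$, we get
$$\|e_k'\|\le3\alpha\big(\|F(z_k)\|+\|A_1d_k\|+M\|d_k\|\big).$$
Now $A_1d=(1-1/\lambda)(F(z)-F(0)/(1-w))$ and $Md=o/\lambda$. So $\|A_1d\|_n\le3Y+\Xi$ and $M\|d\|_n\le2Y$, which give $\|\xi/\lambda\|_n\le\alpha(20Y+3\Xi)$. Since $\|\xi\|_n\le P\|\xi/\lambda\|_n$, \eqref{io} implies
$$Y\le2\Xi+2\epsilon^{-2}\alpha P(20Y+3\Xi)\le3\Xi+Y/2 .$$

In every case $Y\le T\Xi$. Finally, $\|F(z_n)\|\le\rho^{-n}Y$ and $\rho^{-n}\le\mathrm e^{-n/(2T)}$.
$\hfill\square$

\subsection{Nested Restarts for Nonquadratic Costs}

For general costs, we nest the proximal point method \cite{rockafellar} and an accelerated variant in the spirit of \cite{guler,catalyst}. Each level reduces the regularization by a moderate ratio and multiplies the relative error only by a constant.

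An \emph{$\eta$-solver at level $\sigma$} is a procedure that, for every input $\bar z$, returns $\tilde z$ with $\|\tilde z-J_\sigma\bar z\|\le\eta\|\bar z-J_\sigma\bar z\|$.

\begin{lemma}\label{lem:level}
Let Assumption~\ref{ass:game} hold, $0<\nu<\sigma$ and $0<\eta\le\nu/(500\sigma)$. A $50\eta$-solver at level $\nu$ can be built from $\mathcal O((\sigma/\nu)\log(1/\eta))$ calls to an $\eta$-solver at level $\sigma$. If $\nu\ge4M$, then $\mathcal O(\sqrt{\sigma/\nu}\log(\kappa/\eta))$ calls suffice.
\end{lemma}

\emph{Proof:}
Both procedures below commute with translations, so we may assume that $J_\nu\bar z=0$. Put $R=\|\bar z\|$; the case $R=0$ is trivial. Then $F(0)=\nu\bar z$, and $c^\circ=(\nu/\sigma)\bar z$ satisfies $J_\sigma c^\circ=0$. For $k\ge1$, let $c_k$ be the input of the $k$th call, $\tilde z_k$ its output, and $z_k=J_\sigma c_k$. For $k\le0$, put $z_k=\tilde z_k=\bar z$. As $I-J_\sigma$ is nonexpansive,
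\begin{equation}\label{callerr}
\|\tilde z_k-z_k\|\le\eta\big(\nu R/\sigma+\|c_k-c^\circ\|\big).
\end{equation}

For the first claim, take $c_k=(1-\nu/\sigma)\tilde z_{k-1}+(\nu/\sigma)\bar z$. Nonexpansiveness of $J_\sigma$ and \eqref{callerr} give
$$\|\tilde z_k\|\le\big(1-\tfrac{\nu}{2\sigma}\big)\|\tilde z_{k-1}\|+\eta\nu R/\sigma .$$
So $\|\tilde z_k\|\le3\eta R$ after the stated number of calls.

For the second claim, put $b=1-\sqrt{\nu/\sigma}$ and take
$$c_k=2b\tilde z_{k-1}-b^2\tilde z_{k-2}+(1-b)^2\bar z .$$
Let $W$ be the Bregman divergence of $f(x)+g(y)$ from the origin. It is convex and nonnegative, with $W(0)=0$ and $\nabla W(z)=F(z)-F(0)-Sz$. Put $v_k=(z_k-bz_{k-1})/(1-b)$. The equation $F(z_k)=\sigma(c_k-z_k)$ becomes
\begin{equation}\label{veq}
\nu(v_k-bv_{k-1})+(1-b)\nabla W(z_k)=(1-b)r_k,
\end{equation}
where
$$r_k=2b\sigma(\tilde z_{k-1}-z_{k-1})-b^2\sigma(\tilde z_{k-2}-z_{k-2})-Sz_k .$$
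Convexity gives $(1-b)\langle\nabla W(z_k),v_k\rangle\ge W(z_k)-bW(z_{k-1})$. Let $V_k=\|v_k\|^2+2W(z_k)/\nu$. Pairing \eqref{veq} with $v_k$ and using Young's inequality gives the first inequality below. The second follows from $z_k=bz_{k-1}+(1-b)v_k$:
\begin{equation}\label{two}
\begin{aligned}
V_k&\le bV_{k-1}+(1-b)\|r_k\|^2/\nu^2,\\
\|z_k\|^2&\le b\|z_{k-1}\|^2+(1-b)V_k .
\end{aligned}
\end{equation}

Define
$$\omega_k=R\max\Big\{\eta,\ \sqrt{1+\kappa}\,\big(\tfrac{3-b}2\big)^{-k/2}\Big\}.$$
Then $V_0\le\omega_0^2$, $b\omega_{k-1}^2\le\frac{1+b}2\omega_k^2$ and $\omega_{k-1}\le\omega_{k-2}\le\frac32\omega_k$. With maxima over $-1\le k\le n$, put
$$X=\max_k\frac{\|z_k\|}{\omega_k},\qquad Y=\max_k\frac{\sigma\|\tilde z_k-z_k\|}{\nu\omega_k}.$$
Since $M\le\nu/4$, we have $\|r_k\|\le\nu\varrho\,\omega_k$ with $\varrho=5Y+X/4$. Induction in \eqref{two} gives $V_k\le\max\{1,2\varrho^2\}\omega_k^2$, and then $X^2\le\max\{2,4\varrho^2\}$. Hence $X\le4+20Y$.

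On the other hand, $\|c_k-c^\circ\|\le5(X+Y)\omega_k$, so \eqref{callerr} gives $Y\le1+(X+Y)/100$. It follows that $Y\le2$ and $X\le44$. Thus $\|\tilde z_n\|\le46\omega_n$, and $\omega_n=\eta R$ after the stated number of calls.
$\hfill\square$

\subsection{Main Results}

The following theorem settles the quadratic case.

\begin{theorem}\label{thm:law}
Under Assumptions \ref{ass:game} and \ref{ass:dist}, let $0\le\alpha\le\bar\alpha<1$ and $0<\delta\le(1-\bar\alpha)^2/16$. With $\mathcal T$ defined in \eqref{law},
$$\mathcal T\log(1/\delta)\lesssim\Nq(\alpha,\delta)\lesssim\mathcal T\log(1/\delta).$$
\end{theorem}

\emph{Proof:}
We begin with the upper bound. If $\alpha\ge\epsilon^3$, use rule (I). By \eqref{Tbound}, $T\lesssim(M/\mu)^p(L/M)^q\lesssim\mathcal T$.

If $\alpha<\epsilon^3$, use rule (III) with $P=\min\{\epsilon^3/\alpha,(M/\mu)^{1/\gamma}\}$. When the first entry is the minimum, \eqref{Tbound} gives $T\lesssim(M/\mu)^p(1+\alpha L/M)^q$. When $P=(M/\mu)^{1/\gamma}$, it gives
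\begin{equation}\label{fullP}
T\lesssim\max\{(M/\mu)^{1/\gamma},\kappa^{1/(1+\gamma)}\}\lesssim(M/\mu)^p+\kappa^q .
\end{equation}
Since $\log T\lesssim1$, Lemma~\ref{lem:conv} proves the upper bound.

For the lower bound we use Lemma~\ref{lem:hard}, together with the identity
\begin{equation}\label{rot}
\Big|\mathrm e^{\mathrm i\psi}-\frac1{\cos\psi}\Big|=\frac{|\sin\psi|}{\cos\psi},\qquad|\psi|<\frac\pi2 .
\end{equation}
Theorem~\ref{thm:fragile} gives $\Nq\ge\frac16\log(1/\delta)$, so terms of $\mathcal T$ that are $\lesssim1$ need no proof.

\emph{i) The term $\kappa^q$.} This step concerns minimization only; see \cite{vasin2026} for an earlier potential-theoretic bound of this kind. Take $\beta=0$ and $c=1$, so that $t_0^2=\mu$. Put $\ell=(L-\mu)\cos\theta$; we may assume $\mu\le\ell$. Let
$$K=\{t:|t|^2\le\ell,\ |\arg t^2|\le\theta\}.$$
By \eqref{rot}, its points are admissible with $b=0$ and $h=\mu+|t|^2/\cos(\arg t^2)$. By \eqref{bernstein}, Lemma~\ref{lem:sector} applies with $s_0=0$, $m=1$ and $\psi=\theta$. Thus $\mathfrak g\le3(\mu/\ell)^q\lesssim\kappa^{-q}$.

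\emph{ii) The term $(M/\mu)^p$.} Take $\beta=1$ and $c=0$, so that $t_0=\mu$. We may assume $\mu\le M\cos\theta$. Let
$$K=\{t:|t|\le M\cos\theta,\ |\arg t^2|\le2\theta\}.$$
A point $t=\pm|t|\mathrm e^{\mathrm i\psi}$ of $K$, with $|\psi|\le\theta$, is admissible with $h=\mu$ and $b=\pm|t|/\cos\psi$. Now \eqref{bernstein} and Lemma~\ref{lem:sector} give $\mathfrak g\le3(\mu/(M\cos\theta))^p$.

\emph{iii) The product.} If $\alpha\le\epsilon$, then $p=1+\mathcal O(\epsilon)$ and $q=\frac12+\mathcal O(\epsilon)$, and Theorem~\ref{thm:fragile} gives the second term of \eqref{law}. Assume $\alpha>\epsilon$. Let $\theta_1,p_1,q_1$ be the quantities \eqref{pq} for the level $\alpha-\epsilon$. They differ from $\theta,p,q$ by $\mathcal O(\epsilon)$. Take $\beta=1$, $c=1/(4\alpha M)$ and
$$R_1=\epsilon^2M,\quad R_2=4M/\epsilon,\quad R_3=2\sqrt{\alpha M(L-\mu)} .$$
If $R_3^2\cos\theta<4R_2^2$, then $\alpha L/M\lesssim1$ and step ii) suffices. Otherwise, let $K=[-R_3,R_3]\cup K_1\cup K_2$, where
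\begin{align*}
K_1&=\{t:|t|\le R_1,\ |\arg t^2|\le2\theta_1\},\\
K_2&=\{t:R_2^2\le|t|^2\le R_3^2\cos\theta,\ |\arg t^2|\le\theta_1\}.
\end{align*}
The interval is admissible by the proof of Theorem~\ref{thm:fragile}. On $K_1$, choose $h$ and $b$ as in ii). Since $c|t|\le\epsilon$, the left side of \eqref{adm} is at most $\epsilon|t|+(\alpha-\epsilon)|b|\le\alpha|b|$. On $K_2$, choose $b=0$ and $h=\mu+c|t|^2/\cos(\arg t^2)\le L$. Since $|t|\le\epsilon c|t|^2$, the left side is at most $(\alpha-\epsilon)h+\epsilon h$. Thus all points of $K$ are admissible.

Let $\varphi\in\mathcal P(K)$. We apply Lemma~\ref{lem:sector} at two scales. First take $s_0=R_2^2$, $\ell=\frac12R_3^2\cos\theta\ge2R_2^2$ and $\psi=\theta_1$. If $|t^2-s_0|\le\ell$, then $|t|^2\le R_3^2\cos\theta$, so $\varphi(t)\le1$ by \eqref{bernstein}. If moreover $|\arg(t^2-s_0)|\le\theta_1$, then $t\in K_2$. Therefore
$$\varphi(t)\le m_1:=3(2R_2^2/\ell)^{q_1}\quad\text{for }|t|\le R_2 .$$
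Next take $s_0=0$, $\ell=R_1^2$, $\psi=2\theta_1$ and $m=m_1$. If $\mu\le R_1$, this gives
$$\varphi(\mathrm it_0)\le3m_1(\mu/R_1)^{p_1}.$$
If $\mu>R_1$, the same bound holds because $t_0\le\mu\le R_2$. Hence $1/\mathfrak g\gtrsim(\alpha L/M)^q(M/\mu)^p$. Together with i) and ii), this proves the lower bound.
$\hfill\square$

The next result locates the cause of the jump at $\alpha=0$. It occurs only because a large gradient of one player may corrupt the measurement of the other.

\begin{theorem}\label{thm:private}
Let the costs be quadratic and satisfy Assumption~\ref{ass:game}. Let the disturbances be private with $\alpha\le\bar\alpha<1$, and let $0<\delta\le1/2$. Then a point with $\|F(z)\|\le\delta\|F(0)\|$ can be found with
$$n\lesssim\big(\kappa^q+(M/\mu)^p\big)\log(1/\delta)$$
queries.
\end{theorem}

\emph{Proof:}
Use rule (II) with $P=(M/\mu)^{1/\gamma}$, and apply Lemma~\ref{lem:conv} and \eqref{fullP}.
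$\hfill\square$

\begin{example}
Let $M/\mu=\kappa^m$ with $0<m<1$, and fix a sufficiently small $\delta$. By Theorem~\ref{thm:law}, as $\kappa\to\infty$ the ratio $\log\Nq/\log\kappa$ tends to
$$\begin{cases}
\max\{\frac12,m\},&\alpha=0,\\[1pt]
\max\{\frac12,m,\frac{1+m-a}2\},&\alpha=\kappa^{-a},\ a>0,\\[1pt]
pm+q(1-m),&\alpha\in(0,1)\text{ fixed}.
\end{cases}$$
In the second case, the undisturbed exponent survives exactly when $\alpha\le\max\{\mu/M,M/L\}$. In the third case, the exponent decreases to $(1+m)/2$ as $\alpha\to0^+$, which is strictly larger than its value at $\alpha=0$. For private disturbances, the exponent is at most $\max\{q,pm\}$, which tends to the undisturbed value.
\end{example}

We finally return to general costs.

\begin{theorem}\label{thm:convex}
Under Assumptions \ref{ass:game} and \ref{ass:dist}, let $\ell=10+\sqrt{\log\kappa}$, $\alpha_\kappa=\mathrm e^{-15\ell}$ and $0<\delta\le1/20$. There is an absolute constant $C$ such that, for all $\alpha\le\alpha_\kappa$,
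$$\mathcal N(\alpha,\delta)\le\mathrm e^{C\ell\log\ell}\,\frac{\sqrt{LM}}\mu\log\frac1\delta .$$
Conversely, $\mathcal N(\alpha_\kappa,\delta)\ge\mathrm e^{-8\ell}(\sqrt{LM}/\mu)\log(1/\delta)$.
\end{theorem}

\emph{Proof:}
The lower bound follows from Theorem~\ref{thm:fragile}. For the upper bound, let $\sigma_0=4L/\alpha_\kappa$. Given $\bar z$, put $R=\|\bar z-J_{\sigma_0}\bar z\|$. Then $\|F(\bar z)\|\le(\sigma_0+2L)R$. The point $\bar z-\tilde F(\bar z)/\sigma_0$ therefore lies within
$$\big(\alpha(\sigma_0+2L)R+2LR\big)/\sigma_0\le2\alpha_\kappa R$$
of $J_{\sigma_0}\bar z$. So one query provides a $2\alpha_\kappa$-solver at level $\sigma_0$.

Descend from $\sigma_0$ to $4M$ by the second part of Lemma~\ref{lem:level}, and from $4M$ to $\mu$ by the first part, using ratios of at most $\mathrm e^\ell$. This takes at most $\ell+18$ levels. The relative error $\eta$ at each level satisfies
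$$\eta\,\mathrm e^\ell\le2\alpha_\kappa50^{\ell+18}\mathrm e^\ell\le\mathrm e^{73-10\ell}<1/500 ,$$
so the lemma applies throughout. Also $\log(\kappa/\eta)=\mathcal O(\ell^2)$. The resulting solver at level $\mu$ uses at most
$$\sqrt{\frac{\sigma_0}{4M}}\cdot\frac{4M}\mu\cdot\big(\mathcal O(\ell^2)\big)^{\ell+18}
=\mathrm e^{\mathcal O(\ell\log\ell)}\frac{\sqrt{LM}}\mu$$
queries.

Each call of this solver multiplies the distance to $z^\star$ by at most $1/2+\eta\le3/4$. Since $\|z^\star\|\le\|F(0)\|/\mu$ and $F$ is $2L$-Lipschitz, $\mathcal O(\log(\kappa/\delta))$ successive calls from the origin reach the required accuracy.
$\hfill\square$

\section{CONCLUDING REMARKS}

For strongly convex-concave bilinear games, no deterministic algorithm combines the rate $\sqrt\kappa+M/\mu$ with a relative disturbance margin that is uniform over conditioning and dimension. For quadratic costs, \eqref{law} gives the whole trade-off up to logarithmic factors, and private disturbances restore an additive bound.

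For nonquadratic costs, the lower bounds remain valid at every $\alpha$, but we have matched them only at the level $\alpha_\kappa$ and up to a factor $\kappa^{o(1)}$. The full dependence on $\alpha$ in that class is not determined here. We have also not treated randomized algorithms, constraint sets or the cost of communication within the subnetworks, and \eqref{alg} stores its whole history.

\begin{thebibliography}{99}

\bibitem{gharesifard}
B. Gharesifard and J. Cort\'es, ``Distributed convergence to Nash equilibria in two-network zero-sum games,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{zhang}
J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Program.}, vol.~194, 2022.

\bibitem{kovalev}
D. Kovalev, A. Gasnikov, and P. Richt\'arik, ``Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling,'' in \emph{Proc. NeurIPS}, 2022.

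\bibitem{thekumparampil}
K. K. Thekumparampil, N. He, and S. Oh, ``Lifted primal-dual method for bilinearly coupled smooth minimax optimization,'' in \emph{Proc. AISTATS}, 2022.

\bibitem{li2024}
W. Li, X. Zeng, and L. Pavel, ``Primal-dual accelerated mirror-descent method for constrained bilinear saddle-point problems,'' arXiv:2409.18285, 2024.

\bibitem{devolder}
O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, 2014.

\bibitem{poveda}
J. I. Poveda and N. Li, ``Inducing uniform asymptotic stability in non-autonomous accelerated optimization dynamics via hybrid regularization,'' in \emph{Proc. IEEE CDC}, 2019.

\bibitem{li2025}
W. Li, L. Pavel, and A. A. Malikopoulos, ``Robust accelerated dynamics for subnetwork bilinear zero-sum games with distributed restarting,'' arXiv:2504.16835, 2025.

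\bibitem{polyak}
B. T. Polyak, \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{gannot}
O. Gannot, ``A frequency-domain analysis of inexact gradient methods,'' \emph{Math. Program.}, vol.~194, 2022.

\bibitem{vasin2025}
A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov, ``On solving minimization and min-max problems by first-order methods with relative error in gradients,'' arXiv:2503.06628, 2025.

\bibitem{vasin2026}
A. Vasin and A. Gasnikov, ``Applying potential theory to lower bounds for gradient methods with a relative error oracle,'' arXiv:2611.38643, 2026.

\bibitem{wang}
Y. Wang and J. Li, ``Improved algorithms for convex-concave minimax optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{rockafellar}
R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol.~14, 1976.

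\bibitem{ransford}
T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{nemirovski}
A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{bode}
H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{guler}
O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol.~2, 1992.

\bibitem{catalyst}
H. Lin, J. Mairal, and Z. Harchaoui, ``Catalyst acceleration for first-order convex optimization: From theory to practice,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.

\end{thebibliography}

\end{document}
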